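# Deciding bounded-message security of protocols with global state and fine-grained locks

Claude

*Autonomous unpublished manuscript*

## Abstract

The stateful applied pi calculus of Kremer and Künnemann has an unbounded key-value store and explicit locks, so that race conditions are part of the model. We ask how the decidability of security depends on what the locks name. We assume a public channel and a subterm convergent theory. We bound the size of messages, where the size of a fresh name includes the data its creator still holds. Sessions, names, cells and locks remain unbounded.

Roughly, a process is *fine-grained* if a thread that has taken a lock or created names handles only the data these mention, modifies only cells and locks that mention all of those data, and creates no further names. For fine-grained processes we prove that secrecy and non-injective correspondence are decidable and Ackermann-complete, and 2EXPTIME-complete when there are no locks. The class contains the PKCS#11-style API that motivated the calculus. In contrast, the problem becomes undecidable if one lock instruction omits one variable of its thread, and also if the commands of a lock-free process are executed atomically.

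## 1 Introduction

Security APIs and key servers keep a database that many sessions read and update at once. Symbolic models often treat each command as one indivisible step. In the calculus of Kremer and Künnemann [17], every lookup and every insert is a separate step, and the modeller must say which locks are taken. This exposes more attacks. Their PKCS#11-style token is secure when attribute changes are protected by one lock per handle, and it leaks a key when the locks are removed.

One may expect the additional interleavings to make verification harder. Consider, however, a command that registers an owner $x$ for an identifier $y$:

```
in(<x,y>); lookup y as z in 0 else insert y,x; out(senc(<x,y>,k))
```

Executed atomically, or under a lock on $y$, it certifies at most one $x$ for each $y$. This suffices to build linked lists and to simulate a counter machine with messages of constant size. Without the lock, any number of threads can pass the lookup together, and the simulation fails. The process is still not monotonic, since cells are overwritten and tested for absence. This raises two questions. Is the search for attacks decidable once races are allowed? If so, which locks can be put back?

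**Our contributions.** We answer both questions for secrecy and non-injective correspondence, over a public channel and a subterm convergent theory. We bound the size of messages, and count in a fresh name the data that its creator still holds. Without restrictions of this kind even stateless protocols are undecidable [11]. We do not bound the number of sessions, names, cells or locks.

We define *fine-grained* processes by four conditions on the threads that are not replicated, have taken a lock, or have created a name. All other threads are unrestricted: they may combine unrelated objects, overwrite and delete cells, and use else branches. The results are as follows.

| Processes | Existence of a size-bounded attack |
|---|---|
| fine-grained, without locks | 2EXPTIME-complete |
| fine-grained | Ackermann-complete |
| one lock instruction omits one variable | undecidable |
| fine-grained, without locks, commands run atomically | undecidable |

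The upper bounds come from a decision procedure for a class of multiset rewriting systems over tuples of names. A rule may read facts about unrelated names, but the linear facts it modifies must all mention the same names. The Ackermann lower bound uses only one lock per object and messages of constant size.

**Related work.** StatVerif [2], set-membership abstraction [21] and GSVerif [7] handle state soundly, but they are not decision procedures. Neither is the translation to tamarin in [17]. Delaune *et al.* [8] decide a model of PKCS#11 with a bounded amount of fresh data. Fröschle and Steel [14] treat unbounded fresh data for attribute policies that can be abstracted to static ones. Depth-bounded protocols [9, 10] allow state and unboundedly many names. They exclude arbitrarily long encryption chains, which a key-wrapping command produces and which our class allows.

It is known that non-atomicity can simplify parameterized verification. Esparza *et al.* [12] showed this for a register over a finite domain. We use the copycat argument from that line of work, by which any thread can be shadowed by identical threads. Bertrand *et al.* [4] and Waldburger [24] allow infinitely many finite-valued registers, arranged in a sequence of rounds. Abdulla *et al.* [1] allow infinitely many values but finitely many registers. They obtain PSPACE-completeness, and undecidability when values are guaranteed fresh. In our setting cells are indexed by tuples of names and hold tuples of names, and there are locks and a Dolev–Yao adversary.

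Coverability is undecidable for Petri nets whose tokens carry pairs of names; see [19]. We are not aware of an earlier study of the subclass in Section 5. Our procedure combines downward closures of Petri net languages [3, 16] with a tree unfolding like that of the guarded fragment [15]. The lower bounds reuse weak computation of Ackermann's function [20, 23], lists of names [11], and Lamport's splitter [18], a variant of which also appears in [1].

## 2 Preliminaries

**Terms and equational theories.** Terms are built from public names, fresh names and variables over a fixed finite signature. The equational theory is a fixed convergent rewrite system without names, in which each right-hand side is a constant or a proper subterm of its left-hand side. A *constructor* is a symbol that is not the root of any left-hand side. We assume a pairing constructor with projections fst and snd, and write tuples as nested pairs. A *message* is a ground term in normal form. Quoted symbols such as ‘key’ are public names.

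**Complexity.** Let $F_0(x)=x+1$ and $F_{i+1}(x)=F_i^{x+1}(x)$, where the exponent denotes iteration. The class Ackermann consists of the problems decidable in time $F_{p(n)}(p(n))$ for a primitive recursive $p$. Completeness refers to primitive recursive reductions [22].

**Petri nets.** Our Petri nets have control states, and their transitions are labelled by letters or are silent. The language of a net consists of the labels of the runs from its initial configuration to its final control state. The *downward closure* of a language is the set of words obtained from it by deleting letters. We use the following known result.

**Fact 1.** *There is a constant $c$ such that, for a net with $d\ge1$ places and size $z\ge 2$, a finite automaton for the downward closure of its language can be computed in time $F_{cd}(z)$.*

The automaton is the Karp–Miller graph [3, 16]. The time bound follows from the bounds on controlled bad sequences in [13, Sections 5 and 7.3].

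## 3 A fine-grained fragment of the calculus

### 3.1 Syntax and semantics

We use the calculus of [17] with a single public channel and without embedded rewrite rules.

```
P,Q ::= 0  |  P|Q  |  !P  |  ν n1...nr; P  |  in(V); P  |  out(V); P
      | event e; P  |  if M=V then P else Q
      | insert M,V; P  |  delete M; P  |  lookup M as x in P else Q
      | lock M; P  |  unlock M; P
```

Input patterns use only constructors. As in [17], names and variables are bound at most once, and each unlock has a matching lock above it, with no replication in between. Names that are not under a replication are created at the start. We treat these *long-term names* as constants unknown to the adversary.

A *thread* is a position in the syntax tree together with an *environment*. The environment assigns messages to the variables and names that are bound above this position and occur free below it, except the long-term names. A configuration consists of a multiset of threads, a store, a set of held locks and the messages output so far. In each step one thread executes one instruction, evaluating terms to normal form.

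The store initially maps every message to $\bot$. A *write* is an insert or a delete, the latter writing $\bot$. A lookup takes its else branch when it reads $\bot$. The instruction `lock M` waits until $M$ is not held, and then takes it. A replication spawns a copy of its body. An input receives any deducible message that matches its pattern. The adversary deduces messages by applying function symbols to outputs, public names and its own fresh names. We omit direct communication between threads, as the adversary can forward the message.

**Names, size and support.** Fix a countably infinite set $\mathbb A$ of *atoms*. We write the adversary's fresh names as $\mathrm{fr}[a]$ with $a\in\mathbb A$. Public names that occur neither in the process nor in the property are written $\mathrm{pub}[a]$.

Suppose a thread whose environment has the values $\tilde v$ executes $\nu\,n_1\dots n_r$. It picks any atom $a$ such that $n_1[a;\tilde v]$ has not yet been created, and it binds each $n_i$ to the name $n_i[a;\tilde v]$. These annotations resemble those of ProVerif [5]. They are invisible to processes and to the adversary, and every execution has this form after a bijective renaming.

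The *size* of a message is its number of symbols, annotations included. Its *support*, written $\operatorname{supp}$, is the set of atoms occurring in it. Normalisation increases neither size nor support.

**Example 1.** The running example of [17] creates keys with the command

```
! ν h k; event NewKey(h,k); insert <'key',h>,k; insert <'att',h>,'dec'; out(h)
```

Each session creates names $h[a]$ and $k[a]$ of size 2 and support $\{a\}$. A size bound therefore does not limit the number of keys.

### 3.2 Fine-grained executions

A position is *replayable* if there is a replication strictly above it, with no lock and no $\nu$ strictly in between. Otherwise it is *exclusive*. We use the same words for threads.

Each exclusive thread carries a finite set of atoms, its *scope*. The initial thread has scope $\emptyset$. When a replayable thread executes `lock M`, its continuation has scope $\operatorname{supp}(M)$. When it executes $\nu$, its continuation has as scope the support of the new names. All other exclusive threads inherit the scope of their parent. Thus the scope is kept after an unlock.

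**Definition 1 (Fine-grained).** An execution is *fine-grained* if the following conditions hold.

- **(C1)** When a replayable thread executes `lock M`, the support of its environment is contained in $\operatorname{supp}(M)$.
- **(C2)** Every value that an exclusive thread binds by an input or a lookup has its support within the scope.
- **(C3)** When an exclusive thread writes to, locks or unlocks $M$, the set $\operatorname{supp}(M)$ equals the scope.
- **(C4)** Exclusive threads do not execute $\nu$.

A process is *fine-grained* if all its executions are.

In a fine-grained execution, the environment of an exclusive thread has its support within the scope, and so does every term the thread evaluates. A parallel composition of replicated commands without locks and without $\nu$ is always fine-grained. Section 8 gives a more general sufficient condition.

## 4 Security properties

We consider the trace formulas of [17] that have the form

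$$\varphi\;=\;\forall\tilde x,\tilde\imath.\;\; e_1@i_1\wedge\dots\wedge e_r@i_r\;\Rightarrow\;\exists j.\;e_0@j .$$

Each of $e_1,\dots,e_r$ is an event or a knowledge fact $\mathrm K(t)$, and $e_0$ is an event whose variables occur in them. Since traces are prefix closed, this expresses non-injective correspondence. Secrecy is obtained by choosing an $e_0$ that is never raised.

**Definition 2 (Bounded attack).** A message is *$b$-deducible* if it has a deduction in which every message has size at most $b$. An execution is *$b$-bounded* if its inputs are $b$-deducible, and all messages that are bound, sent, stored, or used as keys, locks or event arguments have size at most $b$.

A *$b$-bounded attack* on $\varphi$ consists of such an execution and a ground instance of $e_0,\dots,e_r$, whose variable values and arguments have size at most $b$, such that:

- the events among $e_1,\dots,e_r$ were raised;
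- the arguments of the knowledge facts are $b$-deducible at the end;
- $e_0$ was not raised.

A process violates $\varphi$ if and only if it has a $b$-bounded attack for some $b$. We can now state the main results.

**Theorem 1.** *Given a process $P$ as in Section 3.1, a formula $\varphi$ as above, and $b$ in unary, the existence of a fine-grained $b$-bounded attack is*

1. *Ackermann-complete;*
2. *2EXPTIME-complete if $P$ contains no locks.*

*Both lower bounds hold for fine-grained processes that use no $\nu$ and no function symbol other than pairing. The first holds for a fixed $b$.*

For a fine-grained process, the procedure thus decides whether there is any $b$-bounded attack.

**Theorem 2.** *For the theory of pairing and symmetric encryption, there is a fixed $b$ for which the existence of a $b$-bounded attack is undecidable in each of the following cases.*

1. *For any one $i\in\{1,2,3\}$, processes whose executions satisfy the three conditions other than (C$i$). For $i=3$, no lock is needed.*
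2. *Fine-grained processes without locks, when every copy of a replicated command must run to its end without interruption.*

## 5 Fine-grained multiset rewriting

We consider ground facts on which the permutations of $\mathbb A$ act. Each fact has a finite support, which permutations transport, and a permutation that fixes the support pointwise fixes the fact. Facts are *linear* or *persistent*.

**Definition 3 (Fine-grained system).** A *fine-grained rewriting system* has a set $S_0$ of initial linear facts, a persistent fact $\mathsf{Goal}$ with empty support, and rules of two kinds.

- A *monotone rule* $T\Rightarrow U$ adds a finite set $U$ of persistent facts.
- A *local rule at $B$*, written $T:L\to R$, replaces the finite multiset $L$ by the finite multiset $R$. The facts of $L$ and $R$ are linear and have support exactly $B$. The facts of $T$ have their support within $B$.

In both cases $T$ is a finite set of facts, at most one of them linear, which must be present and which the rule only reads. The whole system is invariant under permutations.

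The system has *width* $\kappa$ if every fact and every rule involves at most $\kappa$ atoms. It is then given by listing the facts, initial facts and rules over one set of $\kappa$ atoms. We write $N$ for the size of this list and assume $N\ge\kappa+2$.

The system is *$\ell$-short* if, for every $B$, each sequence of local rules at $B$ that applies to $S_0$ when the sets $T$ are ignored has length at most $\ell$.

**Theorem 3.** *Whether a fine-grained rewriting system can produce $\mathsf{Goal}$ is decidable in time $F_{O(N)}(N)$. For $\ell$-short systems, given $\ell$, it is decidable in time $2^{\mathrm{poly}(N,\ell)}$.*

Such a system has one Petri net for each finite set $B$ of atoms. Its places are the *own facts* of $B$, that is, the linear facts with support exactly $B$. The other facts with support within $B$ are the *context facts* of $B$. A net may make arbitrarily many steps and may be read by arbitrarily many rules. We summarise its behaviour by the times at which it can exhibit each fact on request.

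### 5.1 Schedules

An *instant* is an irrational number. A *schedule* $\sigma$ on a set of atoms assigns to each fact $f$ over these atoms a set $\sigma(f)$ of instants, at which $f$ is *available*. This set is a finite union of intervals with rational or infinite ends. For persistent $f$ it is empty or of the form $(\tau,\infty)$ with $\tau$ rational.

A *breakpoint* is a rational at which the availability of some fact changes. We write $\sigma|B$ for the restriction to facts with support within $B$. A *demand at $B$* is a pair $(t,f)$ where $f$ is an own fact of $B$ and $t\in\sigma(f)$.

**Definition 4 (Feasibility).** A schedule $\sigma$ is *feasible at $B$* if every finite set of demands at $B$ with distinct instants can be met as follows. There is a finite sequence of local rules at $B$, placed at increasing instants other than those of the demands, such that:

1. the sequence applies to $S_0$ when context facts are ignored;
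2. each context fact read by a rule is available at the instant of that rule;
3. for each demand $(t,f)$, the fact $f$ is present after the rules placed before $t$.

The instants of the rules can always be moved slightly, so as to avoid any finite set. Feasibility at $B$ depends only on $\sigma|B$, and it is preserved when the availability of context facts grows.

**Lemma 1.** *There is a constant $c$ such that the following holds. Let $|B|\le\kappa$, let the context facts of $B$ have $m$ breakpoints in $\sigma$, and put $s=F_{cN}(N+m)$.*

1. *Feasibility at $B$ is decidable in time polynomial in $s$ and the number of breakpoints of $\sigma|B$. For $\ell$-short systems this holds with $(m+1)(N+1)^{\ell+1}$ in place of $s$.*
2. *If $\sigma$ is feasible at $B$, the availability of the own facts of $B$ can be enlarged so that they have fewer than $s$ breakpoints and $\sigma$ remains feasible at $B$.*

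Set $\beta_{-1}=0$, $m_j=N+j\beta_{j-1}$ and $\beta_j=m_j+F_{cN}(N+m_j)$. Let $\beta=\beta_\kappa$. For $\ell$-short systems we take $\beta=N(\ell+1)$ instead.

### 5.2 Justified views

A *view* is a pair $(\sigma,t)$ of a schedule and an instant. The schedule is on a set of $\kappa$ atoms, is feasible at each subset, and has at most $\beta$ breakpoints.

**Definition 5 (Justified views).** The *justified* views form the least set with the following property. A view $(\sigma,t)$ is justified if, for every persistent $f$ with $t\in\sigma(f)$, there are a justified view $(\sigma',t')$ and a monotone rule $T\Rightarrow U$ over the atoms of $\sigma'$ such that

$$f\in U,\qquad \sigma'|\operatorname{supp}(f)=\sigma|\operatorname{supp}(f),\qquad t'<\inf\sigma(f),\qquad t'\in\sigma'(g)\ \text{ for all } g\in T .$$

**Lemma 2.** *If $\mathsf{Goal}$ can be produced, some justified view $(\sigma,t)$ has $t\in\sigma(\mathsf{Goal})$.*

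**Lemma 3.** *If some justified view $(\sigma,t)$ has $t\in\sigma(\mathsf{Goal})$, then $\mathsf{Goal}$ can be produced.*

Lemmas 1–3 are proved in Appendix A.

*Proof of Theorem 3.* By Lemmas 2 and 3 it suffices to compute the justified views. We may take all views on one set of $\kappa$ atoms, since in Definition 5 a permutation fixing $\operatorname{supp}(f)$ maps the atoms of $\sigma'$ to those of $\sigma$.

Justification is invariant under order automorphisms of $\mathbb Q$, extended to $\mathbb R$. It is also invariant under moving $t$ without crossing a breakpoint. Up to these changes, a view is described by the sequence of sets of facts available between consecutive breakpoints, with the interval of $t$ marked.

A pair of views has a similar description, using the breakpoints of both. This description determines whether the conditions of Definition 5 hold. There are $2^{O(N\beta)}$ descriptions of either kind, and Lemma 1(1) decides which ones describe views. We compute the least fixed point by iteration on descriptions.

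For $\ell$-short systems this takes time $2^{\mathrm{poly}(N,\ell)}$. In general, $\beta$ is obtained by at most $N$ iterations of a function bounded by $F_{O(N)}$, starting from $N$. Such an iteration raises the index by one. Hence $\beta$ and the total time are bounded by $F_{O(N)}(N)$. ∎

## 6 A translation from processes into fine-grained systems

### 6.1 Definition of the translation

Fix $P$, $\varphi$ and $b$. In this section all messages have size at most $b$, and an exclusive thread includes its scope, which contains the support of its environment.

A replayable thread that can be reached once can be reached in any number of copies. We therefore represent it by a persistent fact. Some copies may wait just before a write, and so restore the written value at any later time. We mark a cell with $*$ when its content has been left to these waiting writers.

**Facts.** The persistent facts are $\mathsf{Goal}$ and the following.

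- $\mathsf{Rep}(q)$: the replayable thread $q$ has been reached.
- $\mathsf{Put}(M,v)$: replayable threads are about to write $v$, possibly $\bot$, at $M$.
- $\mathsf K(t)$ and $\mathsf{Ev}(e)$: the message $t$ is known, and the event $e$ was raised.

The linear facts are the following, where $i\in\{0,1\}$.

- $\mathsf{Exc}(q)$ and $\mathsf{Done}(q)$: the exclusive thread $q$ is running, or has made its step. Their support is the scope of $q$.
- $\mathsf{Cell}(M,v)$, where $v$ is $\bot$, $*$, or a message with $\operatorname{supp}(v)\subseteq\operatorname{supp}(M)$.
- $\mathsf{Lock}(M,i)$: whether $M$ is held.
- $\mathsf{Allow}(e,i)$: whether $e$ may be raised.
- $\mathsf{Unused}(n)$: the name $n$ has not been created.

The initial facts are $\mathsf{Exc}(q_0)$ for the initial thread $q_0$, and all facts $\mathsf{Cell}(M,\bot)$, $\mathsf{Lock}(M,0)$, $\mathsf{Allow}(e,0)$ and $\mathsf{Unused}(n)$.

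**Steps.** Consider every step of a single thread that respects the size bound and (C1)–(C4), whether or not it occurs in an execution. The table assigns to it a guard $T$, an update $L\to R$ and a yield $Y$. Entries that are not shown are empty. A lookup has two alternative guards, the first only if $\mathsf{Cell}(M,v)$ is a fact.

| Step | $T$ | $L\to R$ | $Y$ |
|---|---|---|---|
| input of $t$ | $\mathsf K(t)$ | | |
| output of $t$ | | | $\mathsf K(t)$ |
| event $e$ | $\mathsf{Allow}(e,1)$ | | $\mathsf{Ev}(e)$ |
| lookup reading $v$ at $M$ | $\mathsf{Cell}(M,v)$ | | |
| lookup reading $v$ at $M$ | $\mathsf{Cell}(M,*),\mathsf{Put}(M,v)$ | | |
| replayable write at $M$ | $\mathsf{Cell}(M,*)$ | | |
| exclusive write of $v$ at $M$ | | $\mathsf{Cell}(M,u)\to\mathsf{Cell}(M,v)$, any $u$ | |
| lock $M$ | | $\mathsf{Lock}(M,0)\to\mathsf{Lock}(M,1)$ | |
| unlock $M$ | | $\mathsf{Lock}(M,i)\to\mathsf{Lock}(M,0)$, any $i$ | |
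| $\nu$, with first new name $n$ | | $\mathsf{Unused}(n)\to\emptyset$ | |

**Rules.** A step from $q$ to the threads $\tilde q'$ gives rules according to the first case that applies.

- **(R1)** If $q$ is a replication spawning $q'$: the rule $\mathsf{Rep}(q)\Rightarrow\mathsf{Rep}(q')$ or $\mathsf{Exc}(q)\Rightarrow\mathsf{Rep}(q')$, according to the kind of $q$.
- **(R2)** If $q$ is replayable and the step is a lock or a $\nu$: the rule $\mathsf{Rep}(q):L\to R,\mathsf{Exc}(\tilde q')$.
- **(R3)** If $q$ is replayable: the rule $\mathsf{Rep}(q),T\Rightarrow\mathsf{Rep}(\tilde q'),Y$.
- **(R4)** If $q$ is exclusive: the rules $T:\mathsf{Exc}(q),L\to R,\mathsf{Exc}(\tilde q'),\mathsf{Done}(q)$ and $\mathsf{Done}(q)\Rightarrow Y$.

We add the following rules.

- **(R5)** $\mathsf{Rep}(q)\Rightarrow\mathsf{Put}(M,v)$, if $q$ is about to write $v$ at $M$.
- **(R6)** $\mathsf{Cell}(M,v)\to\mathsf{Cell}(M,*)$ for $v\ne *$, and $\mathsf{Allow}(e,0)\to\mathsf{Allow}(e,1)$.
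- **(R7)** $\emptyset\Rightarrow\mathsf K(n)$ for public names and adversary names $n$, and $\mathsf K(t_1),\dots,\mathsf K(t_j)\Rightarrow\mathsf K(t)$ when $t$ is the normal form of some $f(t_1,\dots,t_j)$.
- **(R8)** $\hat e_1,\dots,\hat e_r,\mathsf{Allow}(e_0,0)\Rightarrow\mathsf{Goal}$, for each instance of $\varphi$ within the size bound. Here $\hat e$ is $\mathsf K(t)$ for a knowledge fact and $\mathsf{Ev}(e)$ for an event.

This is a fine-grained rewriting system. Every rule reads at most one linear fact. Rule (R2) is local at the new scope, by (C1) for a lock and by the annotation of names for a $\nu$. The first rule of (R4) is local at the scope of $q$: its guard lies within the scope by (C2), and its update has exactly that support by (C3). The rules (R6) are local, and all others are monotone.

### 6.2 Correctness of the translation

**Lemma 4.** *The system produces $\mathsf{Goal}$ if and only if $P$ has a fine-grained $b$-bounded attack on $\varphi$.*

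The proof is in Appendix B.

*Proof of the upper bounds in Theorem 1.* Each rule contains $O(|P|+|\varphi|)$ messages. Thus $\kappa$ is polynomial and $N$ is exponential in $|P|+|\varphi|+b$, and the system can be listed in exponential time. Lemma 4 and Theorem 3 give the Ackermann bound.

Suppose that $P$ has no locks, and count the local rules applied at one set $B$.

- Each use of (R2) consumes an $\mathsf{Unused}$ fact, so there are at most $N$ uses.
- The initial thread and each thread created by (R2) make at most $|P|$ exclusive steps, counting those of their exclusive descendants. So (R4) contributes at most $(N+1)|P|$ local steps.
- Rule (R6) is used at most once per initial fact and once per exclusive write.

The system is therefore $\ell$-short for $\ell=2N+2(N+1)|P|$, and Theorem 3 gives doubly exponential time. ∎

## 7 Lower bounds

In all reductions the property states that the event $\mathrm{Bad}$ is never raised.

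**Clauses as processes.** A *record* $p(t_1,\dots,t_j)$ is the key $\langle\text{‘p’},t_1,\dots,t_j\rangle$. It *holds* once a value has been inserted there. Records are never deleted.

A *clause* $H_1,\dots,H_r\Rightarrow H'_1,\dots,H'_s$ stands for a replicated process. It inputs its variables one at a time, looks up $H_1,\dots,H_r$ in this order, and stops if one does not hold. It then inserts ‘1’ at each $H'_i$, or raises $\mathrm{Bad}$ if that is the conclusion. All its threads are replayable, and it has no lock or $\nu$.

**Counter machines.** For a deterministic two-counter machine $\mathcal M$, let $\mathrm{Sim}(\mathcal M)$ consist of clauses for records $\mathrm{Conf}(r,x,y)$. The initial control state holds with both counters ‘0’, and the halting state implies $\mathrm{Bad}$. An increment, a decrement and a successful zero test of the first counter become

$$\begin{aligned}
\mathrm{Conf}(r,x,y),\ \mathrm{Succ}(x,x')&\Rightarrow\mathrm{Conf}(r',x',y),\\
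\mathrm{Conf}(r,x,y),\ \mathrm{Succ}(x',x)&\Rightarrow\mathrm{Conf}(r',x',y),\\
\mathrm{Conf}(r,\text{‘0’},y)&\Rightarrow\mathrm{Conf}(r',\text{‘0’},y).
\end{aligned}$$

The second counter is treated in the same way.

**Lemma 5.** *Let $Q$ neither raise $\mathrm{Bad}$ nor write $\mathrm{Conf}$ records, and consider $Q\mid\mathrm{Sim}(\mathcal M)$.*

1. *Suppose that every execution admits a partial map $\mathrm{val}$ from messages to $\mathbb N$ with $\mathrm{val}(\text{‘0’})=0$ and the following property. If $\mathrm{Succ}(u,v)$ holds and one of $\mathrm{val}(u),\mathrm{val}(v)$ is defined, then both are, and $\mathrm{val}(v)=\mathrm{val}(u)+1$. Then $\mathrm{Bad}$ can be raised only if $\mathcal M$ halts.*
2. *Suppose that $Q$ can build a $\mathrm{Succ}$ chain of length $p$ from ‘0’, on messages known to the adversary, and that $\mathcal M$ halts with counters at most $p$. Then $\mathrm{Bad}$ can be raised. The additional messages have size linear in the largest element of the chain.*

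*Proof.* For (1), induction on the execution shows that $\mathrm{val}$ maps each inserted $\mathrm{Conf}$ record to a reachable configuration of $\mathcal M$. For (2), follow the run of $\mathcal M$, representing $i$ by the $i$th element of the chain. ∎

*Proof of Theorem 2.* Let $k$ be a long-term name, and let `Pub` abbreviate `out(senc(<x,y>,k))`. Define:

```
Rec = ! in(senc(<x,y>,k)); if y='0' then 0 else insert Succ(x,y),'1'
Q1  = ! in(<x,y>); lock y; Pub
Q2  = ! in(y); lock y; in(x); Pub
Q3  = ! (in(<x,y>); ν n; insert <'a',y>,<x,n>)
    | ! (in(<x,y>); lookup <'a',y> as z in
         lookup <'b',y> as w in 0 else insert <'b',y>,'1';
         lookup <'a',y> as z' in if z=z' then if fst(z)=x then Pub)
Q4  = ! in(<x,y>); lookup <'b',y> as w in 0 else insert <'b',y>,'1'; Pub
```

For $i\le3$, the process $Q_i\mid\mathrm{Rec}\mid\mathrm{Sim}(\mathcal M)$ violates only (C$i$). For $i=4$ it is fine-grained and has no locks, and we run its commands without interruption.

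In each case at most one $x$ is published with a given $y$. This is immediate for $Q_1$, $Q_2$ and $Q_4$. In $Q_3$, each value $\langle x,n\rangle$ is written only once. If a thread reads it twice, it has therefore stayed in the cell in between. For a publishing thread, this period contains the first write to $\langle\text{‘b’},y\rangle$. Hence all threads that publish $y$ have read the same $z$.

As $k$ stays secret, every message has at most one $\mathrm{Succ}$ predecessor, and ‘0’ has none. Let $\mathrm{val}(y)$ be the length of the path of predecessors from $y$ to ‘0’, if there is one. Then Lemma 5(1) applies. Conversely, running the commands one after the other on distinct adversary names builds arbitrarily long chains with messages of constant size. So, for a suitable constant $b$, there is a $b$-bounded attack exactly when $\mathcal M$ halts. ∎

**Remark 1.** If every name had size 1, the same proof would apply to the fine-grained process `! in(x); ν y; out(y); Pub`. This is why the size of a name includes its annotation.

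The next two propositions complete the proof of Theorem 1. They are proved in Appendix C.

**Proposition 1.** *The existence of a $b$-bounded attack is 2EXPTIME-hard for fine-grained processes that use only pairing and have no locks and no $\nu$.*

**Proposition 2.** *For some fixed $b$, it is Ackermann-hard for fine-grained processes that use only pairing and have no $\nu$.*

Both reductions make a name commit to one of many values. Without locks, a name can commit to a word of exponential length. With its own lock, a name can run a Petri net, and the net can commit to one of Ackermannianly many incompatible behaviours.

## 8 Case studies

A process is fine-grained if it meets the following conditions, in which long-term names are disregarded.

- Exclusive positions contain no input and no $\nu$, and the cells they look up only ever receive constants.
- A lock at a replayable position is on a tuple whose components include all variables and names that are free in that subprocess.
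- At the exclusive positions that continue such a lock, every term written to, locked or unlocked is a tuple that has all these variables and names among its components.
- At the exclusive positions that continue a $\nu$, every such term is a tuple that has one of the new names among its components.

The first item gives (C2) and (C4), and the second gives (C1). Terms evaluated by exclusive threads then lie within the scope, and the last two items give (C3).

**Security API à la PKCS#11.** In the running example of [17], key creation (Example 1) meets these conditions. The commands that set attributes, decrypt and wrap have only replayable threads. In particular, it does not matter that wrapping involves two unrelated keys. The example falls under Theorem 1(2).

The case study of [17] protects attribute changes by `lock <'att',h>`, where $h$ is the only free variable and attributes are constants. This also meets the conditions. So does an unwrap command that first makes its lookups, and then creates a handle, fills the cells of that handle and outputs it. For every $b$, Theorem 1(1) decides secrecy of this API against $b$-bounded attacks, with any number of keys and handles.

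**Yubikey.** The Yubikey model of [17] is outside the class. Its counters use an associative-commutative operator, and its server holds received data that its lock does not name.

## 9 Conclusion

For size-bounded messages, decidability in the stateful calculus depends on what locks and fresh names mention. Fine-grained processes are decidable, in doubly exponential time without locks and in Ackermannian time with them, and both bounds are tight. Dropping any one of (C1)–(C3) gives undecidability. So does treating commands as atomic, although that model has fewer executions. We have not settled whether (C4) can be dropped. Our procedure also does not cover private channels or injective correspondence.

## A Proofs of Section 5

*Proof of Lemma 1.* The $m$ breakpoints of the context facts cut the line into periods $0,\dots,m$. Build a Petri net with control states $0,\dots,m$, whose places are the own facts of $B$, marked as in $S_0$. It has three kinds of transitions.

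- A local rule at $B$ is a silent transition in state $j$ if the context facts it reads are available in period $j$.
- For each own fact $f$, a transition labelled $f$ tests that $f$ is present and changes nothing.
- A transition labelled $\#$ leads from state $j$ to $j+1$.

Let $D$ be the language of runs from state $0$ to state $m$. Spell a set of demands as a word by listing its facts in time order, with a letter $\#$ at each of the $m$ breakpoints. The demands can be met exactly when this word is in $D$.

Every word of $D$ has exactly $m$ letters $\#$, and $D$ is closed under deleting other letters. Thus $D$ consists of the words of its downward closure that have $m$ letters $\#$. By Fact 1, for a suitable $c$, we can compute in time $s$ an automaton for $D$ with at most $s$ states. For an $\ell$-short system we use instead the reachability graph of the net, which has at most $(m+1)(N+1)^\ell$ states. In either automaton, a cycle through a state of an accepting path contains no $\#$.

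Let $I_0,\dots,I_p$ be the intervals between the breakpoints of $\sigma|B$. Let $w_i$ list the own facts available on $I_i$. Let $W$ be the word $w_0^s\cdots w_p^s$, with the letters $\#$ inserted at their breakpoints.

(1) We claim that $\sigma$ is feasible at $B$ if and only if $W\in D$. The word $W$ spells a set of demands, so feasibility implies $W\in D$. Conversely, fix an accepting path for $W$. Among the $s+1$ states that delimit the copies of $w_i$, some state $r_i$ repeats. So $r_i$ lies on a cycle labelled by a positive power of $w_i$. By repeating these cycles and then deleting letters, we obtain the word of any set of demands. This proves the claim. Membership of $W$ is tested in polynomial time.

(2) Keep the path and the states $r_i$. Make available on $I_i$ every fact that labels a transition inside the strongly connected component of $r_i$. This includes the letters of $w_i$. The path never returns to a component it has left, so the own facts now have fewer than $s$ breakpoints. At $r_i$ we may insert, any number of times, a cycle through all transitions of its component. Deleting letters then gives the word of any set of demands of the new schedule. ∎

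*Proof of Lemma 2.* Let $S_0\to\dots\to S_p$ produce $\mathsf{Goal}$. For an instant $t$, let $i(t)$ be the number of integers in $\{1,\dots,p\}$ below $t$. Define a schedule on $\mathbb A$ by $\sigma(f)=\{t: f\in S_{i(t)}\}$.

This schedule is feasible at every $B$. Given demands at $B$, place step $i$ of the run, if it is a local rule at $B$, in $(i-1,i)$ and after all demands below $i$.

Suppose that the system is $\ell$-short. On a set of $\kappa$ atoms, the persistent facts have at most $N$ breakpoints. At most $N$ subsets have own facts, and each contributes at most $\ell$ breakpoints. The total is at most $\beta$.

Otherwise, apply Lemma 1(2) to all sets $B$ of size $0,1,\dots,\kappa$, in this order. Enlarging the own facts of one set preserves feasibility at all the others. If $|B|=j$, every context fact is persistent or lies over one of the $j$ subsets of size $j-1$. By induction, the context facts have at most $m_j$ breakpoints, and $\sigma|B$ ends with at most $\beta_j$.

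In both cases, $(\sigma|B,t)$ is a view for every $B$ of size $\kappa$ and every $t$. We show by induction on $i(t)$ that it is justified. Let $f$ be a persistent fact over $B$ that is available at $t$. The availability of persistent facts was not changed. So $f$ was first added by a monotone rule at some step $i\le i(t)$, and $\inf\sigma(f)=i$.

Choose a set $B'$ of $\kappa$ atoms containing those of this rule, and an instant $t'\in(i-1,i)$. The premises of the rule are available at $t'$. The view $(\sigma|B',t')$ is justified by induction, and it agrees with $\sigma|B$ on $\operatorname{supp}(f)$. This completes the induction. Any $t>p$ gives the required view. ∎

*Proof of Lemma 3.* Unfold Definition 5 into a finite tree of views. A node has one child for each persistent fact $f$ available at its instant, and the edge to this child carries a monotone rule. Instants decrease along edges. By moving them slightly, we may assume that they are distinct.

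*Gluing the schedules.* Work from the root downwards. To the subtree of the child for $f$, and to the rule on its edge, apply a permutation that fixes $\operatorname{supp}(f)$ pointwise and sends their other atoms to unused ones. A child now shares exactly $\operatorname{supp}(f)$ with its parent. Moreover, the nodes containing any given atom form a connected subtree.

Call a set $A$ of atoms *covered* if some node contains it. The nodes containing $A$ form a connected subtree, and adjacent ones agree on the facts over $A$. Hence the views define one availability set $\sigma(g)$ for each fact $g$ with covered support, and $\sigma$ is feasible at every covered set.

Let $h(A)$ be the largest instant of a node containing $A$. If $A'\subseteq A$, then $h(A')\ge h(A)$.

*Placing the rules.* We place rules at distinct instants and maintain the following invariant.

> If a rule placed at $t$ reads $g$, and it is not a local rule reading an own fact, then $t\in\sigma(g)$ and $t\le h(\operatorname{supp}(g))$.

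First place the rule of each edge at the instant of the child. The invariant holds by Definition 5.

Then treat the covered sets $A$ in order of decreasing size. Each rule already placed that reads an own fact of $A$ gives a demand at $A$, at an instant at most $h(A)$. These instants are distinct, because a rule reads at most one linear fact. By feasibility, the demands can be met by local rules at $A$, placed at unused instants. Keep only the rules that precede some demand.

The rules kept are placed before $h(A)$, and they read facts with support within $A$. So the invariant is preserved. No rule placed for a later set reads an own fact of $A$.

*The resulting run.* List the finitely many placed rules in time order. The own facts of $A$ are changed only by the local rules at $A$. By Definition 4, every linear fact that is consumed or read is therefore present.

Suppose that a rule at $t$ reads a persistent fact $g$. By the invariant, $g$ is available at $t$, and hence at $h(\operatorname{supp}(g))$. The node with that instant has a child for $g$. The rule on that edge adds $g$ before $\inf\sigma(g)$, and thus before $t$.

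So the list is a run. It produces $\mathsf{Goal}$, since the root has a child for this fact. ∎

## B Proofs of Section 6

*Proof of Lemma 4.* Every reachable state has exactly one $\mathsf{Cell}$ fact and one $\mathsf{Lock}$ fact for each $M$, and one $\mathsf{Allow}$ fact for each $e$.

*From an attack to $\mathsf{Goal}$.* We follow the execution and maintain a state that contains:

- $\mathsf{Rep}(q)$ for each replayable thread, and $\mathsf{Exc}(q)$ for each exclusive thread, with multiplicity;
- the correct $\mathsf{Lock}$ facts, and $\mathsf{Unused}(n)$ for each name not yet created;
- $\mathsf K(t)$ for each output, $\mathsf{Ev}(e)$ for each raised event, and $\mathsf{Allow}(e,0)$ for each other event;
- for each cell $M$ with content $v$, either $\mathsf{Cell}(M,v)$, or both $\mathsf{Cell}(M,*)$ and $\mathsf{Put}(M,v)$.

Before an input, derive its message by (R7). Before an event, allow it by (R6) if necessary. Before a replayable write, apply (R5), and (R6) if necessary. The step is then simulated by its rules among (R1)–(R4), and the invariant is preserved. At the end, (R7) and (R8) produce $\mathsf{Goal}$.

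*From $\mathsf{Goal}$ to an attack.* We show that for every reachable state $S$ and every $p\ge1$, there is a fine-grained $b$-bounded execution after which the following hold.

1. The exclusive threads are those of $S$. There are at least $p$ copies of $q$ for each $\mathsf{Rep}(q)\in S$.
2. For each $\mathsf{Put}(M,v)\in S$, at least $p$ replayable threads are about to write $v$ at $M$.
3. If $\mathsf{Cell}(M,v)\in S$ and $v\ne*$, then the cell $M$ contains $v$.
4. The locks are as in $S$, and no name with $\mathsf{Unused}(n)\in S$ has been created.
5. If $\mathsf K(t)\in S$, then $t$ is $b$-deducible. If $\mathsf{Done}(q)\in S$, then a thread $q$ has made a step.
6. If $\mathsf{Ev}(e)\in S$, then $e$ was raised. If $\mathsf{Allow}(e,0)\in S$, then it was not.

For $S_0$, take the empty execution. For a rule application $S\to S'$, start from an execution for $S$ and $2p$.

If the guard is $\mathsf{Cell}(M,*),\mathsf{Put}(M,v)$, first let one waiting thread write $v$ at $M$. Then proceed according to the rule.

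- For (R1), spawn $p$ copies.
- For (R3), let $p$ copies of $q$ make the step, one after the other.
- For (R2) and the local rule of (R4), let one thread make the step.
- For all other rules, do nothing.

These steps are enabled by items 1–5, and by construction they respect the size bound and (C1)–(C4). Every supply of threads in items 1 and 2 loses at most $p$ members. Replayable threads write only to cells marked $*$, so item 3 is preserved. An event $e$ is raised only when $\mathsf{Allow}(e,1)\in S$, so the second part of item 6 is preserved. The remaining claims follow from the table and from the premises of the rule applied.

If (R8) applies to $S$, items 5 and 6 say that the execution is an attack. ∎

## C Proofs of Section 7

### C.1 Proof of Proposition 1

We reduce from acceptance by an alternating Turing machine on a cyclic tape of $2^n$ cells, with $n\ge2$ in unary. This problem is 2EXPTIME-hard [6].

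A configuration is a word over an alphabet $\Gamma$ in which one letter also carries the control state. That letter is accepting, rejecting, existential or universal. The input is built into the machine, so the initial configuration is a letter $\gamma_0$ followed by blanks $\square$. A non-halting configuration has two successors. The letter of successor $i$ at an address is a function $\delta_i$ of the three letters around that address.

Addresses are $n$-tuples of ‘0’ and ‘1’, from $\bar0$ to $\bar1$. Starting from the records $\mathrm{Bit}(\text{‘0’})$ and $\mathrm{Bit}(\text{‘1’})$, we define the cyclic successor relation $\mathrm{Inc}$ on addresses by $n+1$ clauses, one for each length of the carry.

For each $\gamma\in\Gamma$, a replicated command does the following.

1. It inputs $x,u,v$ and checks $\mathrm{Inc}(u,v)$, so that $u$ is an address.
2. It inserts $\mathrm{Claim}(x,u,\gamma)$.
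3. It checks, using else branches, that no $\mathrm{Claim}(x,u,\gamma')$ with $\gamma'\ne\gamma$ holds.
4. It inserts $\mathrm{Let}(x,u,\gamma)$.

If two threads claim different letters for $(x,u)$, the one that claims later fails its check. So at most one letter is recorded for each $(x,u)$. We add the following clauses, for $i\in\{1,2\}$ and all letters.

$$\begin{aligned}
\mathrm{Let}(x,\bar0,\gamma_0)&\Rightarrow\mathrm{Ini}(x,\bar0)\\
\mathrm{Ini}(x,u),\mathrm{Inc}(u,v),\mathrm{Let}(x,v,\square)&\Rightarrow\mathrm{Ini}(x,v)\\
\mathrm{Inc}(u,v),\mathrm{Inc}(v,w),\mathrm{Let}(x,u,\gamma_1),\mathrm{Let}(x,v,\gamma_2),\qquad&\\
\mathrm{Let}(x,w,\gamma_3),\mathrm{Let}(y,v,\delta_i(\gamma_1,\gamma_2,\gamma_3))&\Rightarrow\mathrm{Ok}_i(x,y,v)\\
\mathrm{Ok}_i(x,y,\bar0)&\Rightarrow\mathrm{All}_i(x,y,\bar0)\\
\mathrm{All}_i(x,y,u),\mathrm{Inc}(u,v),\mathrm{Ok}_i(x,y,v)&\Rightarrow\mathrm{All}_i(x,y,v)\\
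\mathrm{Ini}(x,\bar1),\mathrm{Acc}(x)&\Rightarrow\mathrm{Bad}
\end{aligned}$$

Finally, clauses derive $\mathrm{Acc}(x)$ from $\mathrm{Let}(x,u,\gamma)$ in three cases:

- $\gamma$ is accepting;
- $\gamma$ is existential, and $\mathrm{All}_i(x,y_i,\bar1)$ and $\mathrm{Acc}(y_i)$ hold for one $i$;
- $\gamma$ is universal, and these hold for both $i$.

If $\mathrm{Ini}(x,\bar1)$ holds, the letters of $x$ spell the initial configuration. If $x$ spells a non-halting configuration and $\mathrm{All}_i(x,y,\bar1)$ holds, then $y$ spells its $i$th successor. By induction on the time of insertion, if $x$ spells a configuration and $\mathrm{Acc}(x)$ holds, that configuration is accepting. So $\mathrm{Bad}$ implies acceptance.

Conversely, given an accepting computation tree, the adversary takes one name for each configuration, records its letters, and applies the clauses from the leaves upwards. All messages have size $O(n)$. The process has polynomial size and consists of replicated commands without locks or $\nu$. ∎

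### C.2 Proof of Proposition 2

For each language in Ackermann there is a primitive recursive map from words to pairs $(\mathcal M,d)$, with $d\ge1$, that has the following property. On members, the two-counter machine $\mathcal M$ halts with counters at most $F_d(d)$. On non-members it does not halt. To obtain this map, simulate a decider with two counters and loop on rejection; compare [22].

By Lemma 5, it suffices to construct from $d$ a process $Q$ that admits a map $\mathrm{val}$ and builds a chain of length at least $F_d(d)$, with messages of constant size.

**Incompatible vectors.** For $z=(z_{-1},z_0,\dots,z_d)\in\mathbb N^{d+2}$, let

$$\Phi(z)=F_d^{z_d}\bigl(\cdots F_0^{z_0}(z_{-1})\cdots\bigr).$$

This is strictly increasing in each coordinate. For $0\le i\le d$, *move $i$* requires $z_i>0$ and decrements $z_i$. Move $0$ also increments $z_{-1}$. Move $i\ge1$ also adds some $y\le z_{-1}+1$ to $z_{i-1}$.

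Move $0$ preserves $\Phi$. For $i\ge1$, put $w=F_{i-1}^{z_{i-1}}(\cdots F_0^{z_0}(z_{-1})\cdots)$, so that $w\ge z_{-1}$. The move replaces the inner value $F_i(w)=F_{i-1}^{w+1}(w)$ by $F_{i-1}^y(w)$. It therefore does not increase $\Phi$.

The *perfect* move uses the least $i\ge0$ with $z_i>0$, and $y=z_{-1}+1$ if $i\ge1$. It preserves $\Phi$. For every $i$, it decrements $z_i$ and sets $z_{i-1}$ to $z_{-1}+1$.

Start from $z^0=(d,0,\dots,0,1)$. Perfect moves decrease $(z_d,\dots,z_0)$ lexicographically. They therefore give distinct vectors $z^0,\dots,z^J$, ending with $z^J=(F_d(d),0,\dots,0)$. By induction, all entries of $z^j$ are at most $d+j$. In particular, $d+J\ge F_d(d)$.

If $z$ is reachable from $z^0$ by moves, then $\Phi(z)\le\Phi(z^j)$ for every $j$. By strict monotonicity, $z\ge z^j$ then implies $z=z^j$. So a reachable vector dominates at most one $z^j$.

**A Petri net.** Let $G$ be the following net, whose places we call counters. It loads $z^0$, performs any number of moves, and then enters a state *ready*. From there it may repeatedly decrement a counter $z_l$, visit a state $\mathit{tick}_l$, and return to *ready*.

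To implement move $i\ge1$, we represent $z_{-1}$ as the sum of a main and an auxiliary counter. The net decrements $z_i$ and increments $z_{i-1}$. It transfers any number of units from the main counter to the auxiliary one, incrementing $z_{i-1}$ each time. It then transfers any number of units back. Move $0$ and the ticks of kind $-1$ use the main counter.

The vector that counts the ticks of a run is bounded by a reachable vector. Hence it dominates at most one $z^j$. Conversely, each $z^j$ is the tick vector of a run, with the ticks in any order.

By adding control states, we arrange that each transition makes at most one increment or decrement, and that no state has two outgoing decrements.

**One copy of the net for each message.** The control state of copy $x$ is kept in the cell $\langle\text{‘st’},x\rangle$. For a partial function $g$ on control states, let `Do(g)` be the following code, written out as a case distinction.

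```
lock x; lookup <'st',x> as y in
  if y ∈ dom(g) then insert <'st',x>,g(y); unlock x
```

Let $r_0$ be the initial state. Let $g_c$ map the source of each decrement of counter $c$ to its target. The process $Q$ contains:

```
! in(x); lock x; lookup <'st',x> as y in 0 else insert <'st',x>,r0; unlock x
! in(x); Do(r ↦ r')             for each transition r → r' changing no counter
! in(x); Do(r ↦ r'); Do(g_c)    for each transition r → r' incrementing c
```

All writes to $\langle\text{‘st’},x\rangle$ are made under the lock $x$ and depend on the value just read. They therefore trace a path of $G$. Each decrement of $c$ is made by a different thread, which has earlier incremented $c$. So the path is a run.

Conversely, every run of $G$ can be realised, with the threads waiting before `Do(g_c)` as the units of $c$. These commands are fine-grained, as their scope is $\operatorname{supp}(x)$ and the cells they read hold constants.

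**Building the numbers.** Write $\hat x=\langle\text{‘n’},x\rangle$. We add the following clauses to $Q$, where $l$ ranges over $-1,\dots,d$.

(a) Without premises: $\mathrm{Succ}(\text{‘}i\text{’},\text{‘}i{+}1\text{’})$ for $0\le i\le d$, $\ \mathrm C_l(\text{‘}d{+}1\text{’},\text{‘}z^0_l\text{’})$, and $\mathrm{Cnt}_l(x,\text{‘0’})$.

(b) $\mathrm{Cnt}_l(x,u),\ \mathrm{Succ}(u,v),\ [x\text{ is in }\mathit{tick}_l],\ [x\text{ is in }\mathit{ready}]\ \Rightarrow\ \mathrm{Cnt}_l(x,v)$. Each bracket is a lookup of $\langle\text{‘st’},x\rangle$, made without a lock and followed by an equality test.

(c) For each $i\in\{0,\dots,d\}$,

$$\bigl(\mathrm C_l(a,u_l)\bigr)_l,\ \mathrm{Succ}(v_i,u_i),\ \mathrm{Succ}(u_{-1},v_{i-1}),\ \bigl(\mathrm{Cnt}_l(x,v_l)\bigr)_l\ \Rightarrow\ \mathrm{Succ}(a,\hat x),\ \bigl(\mathrm C_l(\hat x,v_l)\bigr)_l .$$

Here $u_0,\dots,u_{i-1}$ stand for ‘0’, and $v_l$ stands for $u_l$ when $l\notin\{i-1,i\}$.

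**Soundness.** Fix an execution. Put $\mathrm{val}(\text{‘}i\text{’})=i$ for $i\le d+1$. Put $\mathrm{val}(\hat x)=d+1+j$ if $j\ge1$ and the tick vector of copy $x$, over the whole execution, dominates $z^j$. There is at most one such $j$. We prove three claims by induction on the execution, each of which includes that the values mentioned are defined.

1. If $\mathrm{Succ}(u,v)$ holds, then $\mathrm{val}(v)=\mathrm{val}(u)+1$.
2. If $\mathrm C_l(a,u)$ holds, then $\mathrm{val}(a)=d+1+j$ and $\mathrm{val}(u)=z^j_l$ for some $j$.
3. When $\mathrm{Cnt}_l(x,u)$ is inserted, copy $x$ has already left $\mathit{tick}_l$ at least $\mathrm{val}(u)$ times.

The clauses (a) respect these claims. In (b), after $\mathrm{Cnt}_l(x,u)$ has been read, the copy is seen in $\mathit{tick}_l$ and later in *ready*. It has thus left $\mathit{tick}_l$ once more.

In (c), let $\mathrm{val}(a)=d+1+j$. The $u_l$ have the values $z^j_l$. The premises say that the perfect move from $z^j$ is move $i$, and that the $v_l$ have the values $z^{j+1}_l$. By claim 3, the tick vector of copy $x$ dominates $z^{j+1}$. So $\mathrm{val}(\hat x)=d+2+j$, which gives claims 1 and 2 for the new records.

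Claim 1 is the hypothesis of Lemma 5(1).

**Completeness.** Suppose that a chain $a_0,\dots,a_{d+1+j}$ has been built, with the records $\mathrm C_l(a_{d+1+j},a_{z^j_l})$. For $j=0$ this is done by (a).

If $j<J$, the adversary takes a new name $x$, runs its copy through $j+1$ perfect moves, and enters *ready*. The copy then makes $z^{j+1}_l$ ticks of each kind $l$, and each tick is observed by one thread of (b). The entries of $z^{j+1}$ are at most $d+1+j$, so the existing chain is long enough to count them. Clause (c) now extends the chain by $\hat x$.

We reach a chain of length $d+1+J>F_d(d)$. Its elements are constants and pairs $\hat x$, and clauses input their variables one at a time. Hence all messages have size bounded by an absolute constant. Lemma 5 concludes the proof. ∎
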